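# Optimal Affine Leader Functions for Polynomial Follower Costs: How Many Leader Variables Make a Local Test Sufficient?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a local test guarantees that a reverse Stackelberg game has an optimal affine leader function. The decision spaces are unconstrained, and the follower's cost is a polynomial whose sublevel set at the desired equilibrium is bounded. The test requires, at this point, a nonzero gradient in the leader's variables and a positive definite Hessian on the tangent hyperplane. It is sufficient in all dimensions for quadratic costs, and in none for costs of degree six. For quartic costs, it is sufficient precisely when the number of leader variables reaches a threshold that depends on the number $n_F$ of follower variables. This threshold is shown to be $1+\lceil (n_F+1)(n_F+2)/6\rceil$ for all sufficiently large even $n_F$, and $n_F^2/6+O(n_F)$ in general. The underlying result is that, for all sufficiently large even $k$, every real cubic form vanishes on a $k$-dimensional real subspace as soon as the dimension count permits.

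**Keywords:** Stackelberg games, Existence conditions, Real cubic forms

## 1 Introduction

In the reverse Stackelberg game [1, 2], the leader announces how her decision will depend on that of the follower, in order to steer him to an equilibrium of her choice. Zheng and Başar [3] showed that an affine announcement suffices if the follower's cost is strictly convex, differentiable, and sensitive to the leader's decision. Groot, De Schutter, and Hellendoorn [4] replaced convexity by the requirement that the equilibrium be an exposed point of the convex hull of the follower's sublevel set. This approach was extended to multilevel games in [5].

It is also observed in [4] that a leader with more than one variable can sometimes reach an equilibrium in the *interior* of this convex hull. The criterion for that case [4, Proposition 3.3] asks for a tangent subspace that avoids the rest of the sublevel set, but it does not say when there is one. The main nonconvex example in [4], the Rosenbrock function, is a quartic polynomial. This suggests a question: *can additional leader variables take the place of global convexity, and how many are needed?*

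We study this question for unconstrained games with a polynomial follower cost and a bounded sublevel set. The remaining assumptions concern only the first two derivatives at the equilibrium. For degree two, one leader variable is enough, and for degree six no number is. For degree four, the number needed against $n_F$ follower variables turns out to be $\nu(n_F)-n_F+1$. Here, $\nu(k)$ is the least $n$ such that every cubic form on $\mathbb R^n$ vanishes on a $k$-dimensional linear subspace.

Most of the work lies in determining $\nu(k)$. Its finiteness goes back to Birch [6], and upper bounds were given in [7–9]. For example, Dol'nikov and Karasev [9] obtained $\nu(k)\le k+\binom{k+2}{3}$, whereas counting dimensions gives
$$\nu(k)\ \ge\ k+\left\lceil\tfrac1k\tbinom{k+2}{3}\right\rceil .\tag{1}$$
Over the complex numbers, this count is exact [10]. Over the reals, equality for $k=2$ is the existence of a real line on every real cubic surface. Finashin and Kharlamov [11] computed the relevant Euler number for $k=4$. For larger even $k$, they expressed it as a Cauchy integral, which they left unevaluated.

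We prove that equality holds in (1) for all sufficiently large even $k$. To our knowledge, it was not known for any infinite set of values of $k$. The passage from an Euler class to an integral follows [11]. The new step is to show that this oscillatory integral does not vanish. For this we borrow the use of Hermite interpolation in energy bounds [12] and of changes of variables in random matrix integrals [13].

Section 2 introduces the game and the assumptions. Existence conditions are derived in Sect. 3. The quartic threshold is characterized in Sect. 4, using an estimate that is proven in Sect. 5. Section 6 concludes, and two auxiliary lemmata are given in the Appendix.

**Table 1: Main symbols**

| Symbol | Meaning |
|---|---|
| $n_L,\ n_F$ | Numbers of leader and follower variables |
| $u^d,\ \Lambda_d$ | Desired equilibrium and the follower's sublevel set |
| $\Pi$ | Tangent hyperplane at $u^d$, translated to the origin |
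| $N_D(n_F)$ | Leader variables needed for costs of degree at most $D$ |
| $\nu(k)$ | Variables needed for every real cubic form to vanish on a $k$-dimensional subspace |
| $W,\ I_m$ | The Laurent polynomial (3) and its constant term |

## 2 Preliminaries

### 2.1 Reverse Stackelberg Game

The leader and the follower choose $u_L\in\Omega_L$ and $u_F\in\Omega_F$, and the follower minimizes $\mathcal J_F(u_L,u_F)$. Given a desired equilibrium $u^d=(u_L^d,u_F^d)$, let
$$\Lambda_d:=\{u:\mathcal J_F(u)\le \mathcal J_F(u^d)\},\qquad \Pi:=\nabla\mathcal J_F(u^d)^\perp .$$
As in [4], an affine leader function
$$\gamma_L(u_F)=u_L^d+B(u_F-u_F^d)$$
is *optimal* if $u_F^d$ is the unique global minimizer of $\mathcal J_F(\gamma_L(\cdot),\cdot)$. Equivalently, the graph of $\gamma_L$ meets $\Lambda_d$ only in $u^d$.

### 2.2 Notation

- The unit circle is $\mathbb T$. Integrals over $\mathbb T^m$ use the Haar probability measure.
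- For $t\in\mathbb C^m$, we write $p_a:=\sum_j t_j^a$ and $\Delta(t):=\prod_{j<l}(t_j-t_l)$.
- In Sect. 5 and the Appendix, $m$ is large and $L:=\log m$. The symbol $\tilde O(F)$ means $O(L^CF)$ for a constant $C$.

### 2.3 Assumptions

**[A.1]** $\Omega_L=\mathbb R^{n_L}$ and $\Omega_F=\mathbb R^{n_F}$.

**[A.2]** $\mathcal J_F$ is a polynomial and $\Lambda_d$ is bounded.

**[A.3]** $\nabla_{u_L}\mathcal J_F(u^d)\ne0$.

**[A.4]** $\nabla^2\mathcal J_F(u^d)$ is positive definite on $\Pi$.

Assumption A.2 holds for all coercive polynomials, including the Rosenbrock functions. Assumption A.3 is the sensitivity condition of [3, 4], and A.4 is the second-order form of local strict convexity of $\Lambda_d$. Together, A.3 and A.4 form the local test.

Let $N_D(n_F)$ be the least $n_L\ge1$ for which *every* game satisfying A.1–A.4 with $\deg\mathcal J_F\le D$ has an optimal affine leader function. If there is no such $n_L$, we put $N_D(n_F)=\infty$. Odd degrees are excluded by A.2.

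## 3 Existence Conditions

We first give a sufficient condition, and then a construction of games without an affine solution. Write $\mathcal J_F(u^d+v)-\mathcal J_F(u^d)=\sum_{j\ge1}f_j(v)$, with $f_j$ homogeneous of degree $j$.

**Proposition 3.1.** *Assume A.1–A.3 and $\deg\mathcal J_F\le4$. Suppose that $\Pi$ has an $n_F$-dimensional subspace $V$ on which $f_2$ is positive definite and $f_3$ vanishes. Then an optimal affine leader function exists. In particular, one exists if the Hessian restricted to $\Pi$ has at least $\nu(n_F)$ positive eigenvalues.*

*Proof.* Let $\Lambda_d$ lie within distance $R$ of $u^d$. Boundedness of $\Lambda_d$ forces $f_4\ge0$. Hence, for unit vectors $v\in\Pi$ and $|\tau|\le R$,
$$\mathcal J_F(u^d+\tau v)-\mathcal J_F(u^d)\ge\tau^2\big(f_2(v)-R|f_3(v)|\big).$$
The bracket is positive on the unit sphere of $V$, and thus on that of every nearby $n_F$-dimensional subspace $V'\subseteq\Pi$. So $u^d+V'$ meets $\Lambda_d$ only in $u^d$.

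By A.3, the projection $\Pi\to\Omega_F$ is onto. It is therefore bijective on a dense set of subspaces $V'$, and for these, $u^d+V'$ is the graph of an affine leader function. The last claim follows by restricting $f_3$ to a $\nu(n_F)$-dimensional subspace of $\Pi$ on which $f_2$ is positive definite. □

**Proposition 3.2.** *Let $n=n_L+n_F-1$. Let $f$ be a polynomial on $\mathbb R^n$ with lowest-order part $|v|^2$ and highest-order part $|v|^D$, where $D\ge4$ is even. Suppose that $f$ takes a negative value on every $n_F$-dimensional subspace. Then some game of degree $D$ satisfies A.1–A.4, has a connected sublevel set, and has no optimal affine leader function.*

*Proof.* Write $u=(s,v)$, where $s$ is the first leader variable. Take $u^d=0$ and $\mathcal J_F=2as+s^2+f(v)$ with $a>0$. Then A.1–A.4 hold, with $\Pi=\{s=0\}$. By the follower's first-order condition, the graph of an optimal affine leader function lies in $\Pi$. It then contains a point with $\mathcal J_F<0$, a contradiction.

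The set $\Lambda_d=\{(s+a)^2+f(v)\le a^2\}$ retracts along segments onto $\{s=-a,\ f\le a^2\}$. The latter set is star-shaped for large $a$, since $f$ increases along rays outside some ball. □

**Theorem 3.1.** *For every $n_F\ge1$,*
$$N_2(n_F)=1,\qquad N_4(n_F)=\nu(n_F)-n_F+1,\qquad N_D(n_F)=\infty\quad(D\ge6).$$
*Moreover, A.1–A.4 guarantee an optimal affine leader function for all costs of degree at most four if and only if $n_L\ge N_4(n_F)$.*

*Proof.* Let $n=\dim\Pi=n_L+n_F-1$. Proposition 3.1 applies if $D=2$, and also if $D=4$ and $n\ge\nu(n_F)$.

If $n<\nu(n_F)$, choose a cubic form $f_3$ on $\mathbb R^n$ that vanishes on no $n_F$-dimensional subspace. Since $f_3$ is odd and the Grassmannian is compact, we can scale $f_3$ so that every such subspace contains a unit vector with $f_3\le-3$. Proposition 3.2 then applies to $f=|v|^2+f_3+|v|^4$. For degree six, it applies to $f=|v|^2-3|v|^4+|v|^6$ in all dimensions. □

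**Example 3.1.** Let $u_L=(s,v_1,v_2)$, $u_F=(v_3,v_4)$, $u^d=0$, and
$$\mathcal J_F=s+s^2+|v|^2-12(v_1^3+v_2^3+v_3^3+v_4^3)+|v|^4 .$$
The cost is negative at the eight points where $s=0$ and $v$ is a permutation of $(1,0,0,0)$ or of $(2,-1,-1,-1)$. Their barycenter is $u^d$, so $u^d\in\operatorname{int}\operatorname{conv}(\Lambda_d)$. The leader function $\gamma_L\equiv0$ is tangent but not optimal. The function $\gamma_L(v_3,v_4)=(0,-v_3,-v_4)$ is optimal, and its graph is a line on the Fermat cubic surface.

## 4 Characterization of the Quartic Threshold

### 4.1 Main Result

Put $\theta(k):=1+\lceil(k+1)(k+2)/6\rceil$.

**Theorem 4.1.** *We have $N_4(n_F)\ge\theta(n_F)$ for every $n_F$, and*
$$N_4(n_F)=\theta(n_F)\quad\text{for all sufficiently large even }n_F.\tag{2}$$
*For all sufficiently large odd $n_F$, we have $N_4(n_F)\le\theta(n_F+1)$. In particular, $N_4(n_F)=n_F^2/6+O(n_F)$.*

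By Theorem 3.1, statement (2) is equivalent to equality in (1) for all sufficiently large even $k$.

### 4.2 Reduction to a Constant Term

For $m\ge1$, define
$$H(x,y,z):=x^2+y^2+z^2-2(xy+yz+zx),$$
$$G(t):=\prod_{j\ne l}(4t_j-t_l)\prod_{j<l<q}H(t_j,t_l,t_q).$$
The degree of $G$ is $m(m^2-1)/3$. With $r:=\lceil(m^2-1)/3\rceil$, the number $mr-\deg G$ equals $m/3$ if $3\mid m$, and $0$ otherwise. Write it as $e_1+2e_2$ with $e_1\in\{0,1\}$, and note that $e_1=1$ only occurs for odd $m$. Set
$$W(t):=\frac{G(t)\,p_1^{e_1}(p_2/m)^{e_2}}{(t_1\cdots t_m)^r}\,\Delta(t)\,\Delta(t_1^{-1},\dots,t_m^{-1}),\qquad I_m:=\int_{\mathbb T^m}W.\tag{3}$$
The Laurent polynomial $W$ is symmetric and homogeneous of degree zero.

**Lemma 4.1.** *If $I_m\ne0$, then $\nu(2m)\le3m+2r+1$.*

*Proof.* Let $n=3m+2r+1$, and let $T$ be the symmetric trilinear form of a cubic form on $\mathbb R^n$. Extend $T$ and the inner product complex-multilinearly. For unit vectors $w_1,\dots,w_m\in\mathbb C^n$, write $w_j^+=w_j$ and $w_j^-=\bar w_j$.

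Each function below is multiplied by a character $\prod\omega_j^{a_j}$ under $w_j\mapsto\omega_jw_j$, $\omega\in\mathbb T^m$. It is thus a continuous section of a line bundle over $(\mathbb{CP}^{n-1})^m$. The first Chern class of this bundle is $\sum a_jy_j$, in the cohomology ring $\mathbb Z[y]/(y_1^n,\dots,y_m^n)$.

| Function | Indices | Class |
|---|---|---|
| $\langle w_j,w_j\rangle$ | all $j$ | $2y_j$ |
| $\langle w_j,w_l^\pm\rangle$ | $j<l$ | $y_j\pm y_l$ |
| $T(w_j,w_j,w_j)$ | all $j$ | $3y_j$ |
| $T(w_j,w_l,\bar w_l)$ | all $j,l$ | $y_j$ |
| $T(w_j,w_j,w_l^\pm)$ | $j\ne l$ | $2y_j\pm y_l$ |
| $T(w_j,w_l^\pm,w_q^\pm)$ | $j<l<q$, all four sign choices | $y_j\pm y_l\pm y_q$ |

The Euler class of the direct sum is the product of these classes, namely
$$6^m(y_1\cdots y_m)^{m+2}\,(G\Delta)(y_1^2,\dots,y_m^2).$$
All exponents in $W/(G\Delta)$ are at least $-(r+m-1)$. Since $I_m\neq0$, some monomial of $G\Delta$ therefore has all exponents at most $r+m-1$. It yields a monomial of the Euler class with all exponents at most $3m+2r=n-1$. Hence the Euler class is nonzero, and the sections have a common zero.

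At this zero, the first two rows show that the vectors $\operatorname{Re}w_j,\operatorname{Im}w_j$ are nonzero and mutually orthogonal. The other rows and their complex conjugates show that $T$ vanishes on their span. □

The following estimate is proven in Sect. 5.

**Theorem 4.2.** *For all sufficiently large $m$, we have $I_m\ne0$ and*
$$\log|I_m|=\tfrac{\log375}{24}\,m^3+O(m^2\log m).$$

*Proof of Theorem 4.1.* Vanishing on a given $k$-dimensional subspace imposes $\binom{k+2}3$ independent linear conditions on a cubic form. These subspaces form a manifold of dimension $k(n-k)$. If $k(n-k)<\binom{k+2}3$, then almost every cubic form vanishes on none of them. This proves (1), and thus $N_4\ge\theta$.

For large $m$, Lemma 4.1 and Theorem 4.2 give $N_4(2m)\le m+2r+2=\theta(2m)$.

Finally, $\nu(k)\le\nu(k+1)-1$: add a dummy variable, and intersect a $(k+1)$-dimensional zero subspace with the original space. Hence $N_4(k)\le N_4(k+1)$, which covers odd $k$. □

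**Example 4.1.** Direct expansion gives $I_1=1$ and $I_2=42$. Also, $\nu(1)=2$ by the intermediate value theorem. Thus, against $1$, $2$, and $4$ follower variables, the quartic thresholds are exactly $2$, $3$, and $6$.

## 5 Evaluation of the Constant Term

We first show that $|W|$ is negligible unless the $t_j$ form two antipodal clusters. Near these configurations $W$ still oscillates, and we remove the oscillation by moving the contour. Throughout,
$$M:=\max_{\mathbb T^m}|W|,\quad E:=\tfrac{\log375}{24},\quad \lambda:=\log\tfrac{25}9,\quad\kappa:=\tfrac{16}9-\lambda,\quad c:=\tfrac{14}{225},\quad c':=\tfrac5{225}.$$
Since $\lambda=1.0216\ldots$ and $\kappa=0.7561\ldots$, we have $3\lambda>4\kappa>0$.

### 5.1 Localization

**Lemma 5.1.** *On $\mathbb T^m$, with $A:=|p_1|^2$ and $A':=m^2-|p_2|^2$,*
$$\log|W|\le Em^3-\tfrac{\lambda-\kappa}{128}\,m\,(4A+A')+O(m^2).$$
*Moreover, $\log M\ge Em^3-O(m^2L)$.*

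*Proof.* Put $a_{jl}=|t_j-t_l|^2/4$. For a triple, say $t_1,t_2,t_3$, let
$$s_1=\sum a_{jl},\qquad s_2=\sum a_{jl}(1-a_{jl}),\qquad s_3=\prod a_{jl},$$
taken over its three pairs. Rotate the triple so that $t_1t_2t_3=1$, and let $\tau=t_1+t_2+t_3$. Then $H=\tau^2-4\bar\tau$ and $|\tau|^2=9-4s_1$. The formula for the discriminant of a cubic gives
$$64s_3=27-18|\tau|^2-|\tau|^4+8\operatorname{Re}\tau^3.$$
Consequently,
$$|H|^2=27-2|\tau|^2-64s_3=9+16X,\qquad X:=\tfrac12s_1-4s_3 .$$

The $a_{jl}$ are the squared sides of a triangle inscribed in a circle of diameter one, so Heron's formula gives $s_1(2-s_1)=2s_2-4s_3$. This implies $s_1\le2+2s_3$. Hence $X\le1$, and
$$X(1-X)=\tfrac12s_2-5s_3+8s_3X\le\tfrac12s_2+3s_3 .$$

The function $\log(1+16X/9)$ has a positive third derivative. For $X\le1$, it therefore lies below its Hermite interpolant at the nodes $0,0,1$, which is $\lambda X+\kappa X(1-X)$. Using $3\lambda>4\kappa$, we obtain
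$$\log(|H|^2/9)\le\tfrac\lambda2s_1+\tfrac\kappa2s_2-(\lambda+\kappa)s_3.\tag{4}$$

Summation over all triples gives $\sum s_1=(m-2)(m^2-A)/4$ and $\sum s_2=(m-2)A'/16$. By the Cauchy–Binet formula,
$$64\sum s_3=\det(p_{a-b})_{a,b=0}^2=mA'-2mA+2\operatorname{Re}(p_1^2\bar p_2)\ge m(A'-4A).$$
The sum of (4) over all triples is thus at most
$$\tfrac\lambda8m^3-\tfrac{\lambda-\kappa}{64}m(4A+A')+O(m^2).$$
The other factors of $W$ have a product of modulus at most $e^{O(m^2)}$. As $E=\frac1{12}\log9+\frac\lambda{16}$, the upper bound follows.

For the lower bound, take $t_j=(-1)^je^{ij/m^3}$. Up to $O(m^2)$ triples, one quarter of the triples have $|H|=3+O(m^{-2})$, and the rest have $|H|=5+O(m^{-2})$. The remaining factors contribute at least $e^{-O(m^2L)}$. □

**Lemma 5.2.** *Let $t\in\mathbb T^m$ satisfy $|W(t)|\ge Me^{-mL^2}$. Then, after a common rotation, $t_j=\epsilon_je^{i\phi_j}$ with $\epsilon_j=\pm1$ and $\max_j|\phi_j|=O(L/\sqrt m)$.*

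*Proof.* By Lemma 5.1, $A$ and $A'$ are $O(mL)$. Rotate so that $p_2>0$, and choose the signs so that $|\phi_j|\le\pi/2$. Then $2\sum\sin^2\phi_j=m-p_2=O(L)$. It follows that both $\sum|\phi_j|$ and $|\sum\epsilon_j|$ are $O(\sqrt{mL})$. By symmetry, it suffices to bound $\phi_1$, and we may assume $\epsilon_1=1$.

We have $H(z,1,1)=z^2-4z$, $H(z,-1,-1)=z^2+4z$, and $H(z,1,-1)=z^2+4$. All three have modulus at least $3$ on $\mathbb T$. Call $j\ge2$ *good* if $|\phi_j|$ is below a small absolute constant. All but $O(L)$ indices are good. Let
$$h(\phi):=\sum_{j<l\text{ good}}\log|H(e^{i\phi},t_j,t_l)|.$$
The summands have uniformly bounded first and second derivatives. Replacing $t_j,t_l$ by $\epsilon_j,\epsilon_l$ and counting sign patterns gives $h'=m^2U'+O(m^{3/2}L^{1/2})$, where
$$U(\phi)=\tfrac1{16}\log(225+64\sin^2\phi)+\tfrac18\log(25-16\sin^2\phi)\le U(0)-c\sin^2\phi .$$

As a function of $t_1$, the product of the remaining factors of $W$ is a monomial times a polynomial of degree $O(mL)$. By Lemma 6.1(b), its modulus at $t_1$ is at most $e^{O(mL^2)}$ times its modulus at some $e^{i\phi'}$ with $0\le\phi'\le m^{-2}$. Also, $h(\phi')=h(0)+O(1)$. Comparing $|W(t)|$ with $|W(e^{i\phi'},t_2,\dots,t_m)|\le M$ yields
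$$-mL^2\le-cm^2\sin^2\phi_1+O\big(m^{3/2}L^{1/2}|\phi_1|+mL^2\big).$$
Hence $\phi_1=O(L/\sqrt m)$. □

We next fix the common rotation. Put
$$\delta:=i/\sqrt m,\qquad K:=L^2,\qquad\mathcal B:=[-K,K]^m .$$
Define $g(t):=\exp(-c(\sum x_j)^2)$ if $t_j=\epsilon_je^{\delta x_j}$ with $\epsilon\in\{\pm1\}^m$ and $x\in\mathcal B$, and $g(t):=0$ otherwise.

**Lemma 5.3.** *Theorem 4.2 follows from the estimate*
$$\Big|\int Wg\Big|\ge e^{-O(m)}\int|W|g.\tag{5}$$

*Proof.* Let $\bar g$ be the average of $g$ over common rotations. Since $W$ is rotation invariant, $g$ may be replaced by $\bar g$ in both integrals. An orbit meets the support of $g$ in at most two antipodal arcs, along which all $x_j$ are shifted equally. Therefore,
$$0\le\bar g\le g_0:=\frac1{\pi\sqrt m}\int_{\mathbb R}e^{-cm^2s^2}\,ds .$$
At the points described in Lemma 5.2, the two arcs cover at least the range $|s|\le K/2$ of this integral, so $g_0-\bar g\le g_0e^{-mL^2}$ there. Thus $|W|(g_0-\bar g)\le g_0Me^{-mL^2}$ everywhere, and
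$$I_m=g_0^{-1}\!\int Wg+O(Me^{-mL^2}),\qquad \int|W|=g_0^{-1}\!\int|W|g+O(Me^{-mL^2}).$$
By Lemma 6.1(a), $\int|W|\ge Me^{-O(mL)}$. So (5) gives $Me^{-O(mL)}\le|I_m|\le M$, and Lemma 5.1 completes the proof. □

### 5.2 Expansion Along a Shifted Contour

Fix a sign vector $\epsilon$ and let $\sigma:=\sum\epsilon_j$. Its contribution to the integrals in (5) depends only on $|\sigma|$, so we assume $\sigma\ge0$. The least possible value is $\sigma_0\in\{0,1\}$, the parity of $m$. All estimates below are uniform in $\sigma$.

For complex $z$ with $|z_j|\le2K$, put $\zeta=\delta z$, $\zeta_{jl}=\zeta_j-\zeta_l$, and $t_j=\epsilon_je^{\zeta_j}$. Define
$$h_{jlq}:=\log\frac{H(t_j,t_l,t_q)}{H(\epsilon_j,\epsilon_l,\epsilon_q)}-\tfrac23(\zeta_j+\zeta_l+\zeta_q).$$
Apart from a monomial, a pair $j<l$ contributes to $W$ the factor
$$(17-8\epsilon_j\epsilon_l\cosh\zeta_{jl})(2-2\epsilon_j\epsilon_l\cosh\zeta_{jl}).$$
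Write this as $\frac9m(z_j-z_l)^2e^{h_{jl}}$ for equal signs, and as $100e^{h_{jl}}$ for opposite signs. The functions $h_{jlq}$ and $h_{jl}$ are convergent power series in $\zeta$, with real coefficients and no constant term. They are unchanged under $\epsilon\mapsto-\epsilon$, and $h_{jl}$ is even.

Let $\Delta_\epsilon(z)$ be the product of $z_j-z_l$ over the pairs $j<l$ with equal signs. Then
$$W(t)\,e^{-c(\sum z_j)^2}=w_\sigma\,\rho(z)\,\Delta_\epsilon(z)^2e^{S(z)},\tag{6}$$
where
$$S:=\sum_{j<l<q}h_{jlq}+\sum_{j<l}h_{jl}-c\Big(\sum z_j\Big)^2,\qquad\rho:=p_1^{e_1}\Big(\frac{p_2}m\Big)^{e_2}\exp\Big(-\frac{e_1+2e_2}m\sum\zeta_j\Big).$$

The constant $w_\sigma$ is real, with
$$|w_\sigma|=3^{n_3}\,5^{\binom m3-n_3}\,(9/m)^{n_2}\,100^{\binom m2-n_2}.$$
Here, $n_2$ and $n_3$ count the pairs and triples with equal signs. Up to terms depending only on $m$, they equal $\sigma^2/4$ and $(m-2)\sigma^2/8$. Hence
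$$\log|w_\sigma/w_{\sigma_0}|=-\tfrac\lambda{16}m(\sigma^2-\sigma_0^2)+\tilde O(\sigma^2).\tag{7}$$

Fix a smooth real function $\chi$ with $\chi=1$ on $[-\frac12,\frac12]$ and $\chi(\pm1)=0$. For real constants $\alpha,\beta,\eta$, move each contour to
$$z_j=x_j+\delta\psi_j(x_j),\qquad\psi_j(x):=(\alpha x^2+\beta+\eta\epsilon_j)\,\chi(x/K).$$
The left-hand side of (6) is entire and the endpoints are fixed, so its integral over $\mathcal B$ is unchanged. The new integrand is $w_\sigma\,\rho(z)\,\Delta_\epsilon(x)^2e^{\Phi(x)}$, with
$$\Phi(x):=S(z)+\sum_{j,l:\ \epsilon_j=\epsilon_l}\log\Big(1+\delta\,\frac{\psi_j(x_j)-\psi_j(x_l)}{x_j-x_l}\Big).\tag{8}$$
The sum runs over ordered pairs. Its diagonal terms, read as derivatives, give the Jacobian.

Let $P_a:=\sum x_j^a$ and $Q_a:=\sum\epsilon_jx_j^a$, so that $P_0=m$ and $Q_0=\sigma$. Put $\mu_a:=0$ for odd $a$, and $\mu_{2b}:=\frac1{b+1}\binom{2b}b(4c)^{-b}$. Let $n_{\rm out}$ count the indices with $|x_j|>K/2$, and define
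$$Y:=1+\sigma+n_{\rm out}+\sum_{a=1}^6\big(|P_a-m\mu_a|+|Q_a|\big).$$

**Lemma 5.4.** *The following statements hold for $x\in\mathcal B$.*

*(a) For fixed $\alpha,\beta,\eta$, there is $b_m=O(m)$, independent of $x$ and $\sigma$, such that*
$$\operatorname{Re}\Phi=-cmP_2+c'Q_1^2+\tfrac2{15}\eta\sigma m+b_m+\tilde O\big((1+\sigma)Y\big).$$
*Moreover, $|\rho|\le e^{\tilde O(1)}$.*

*(b) Let $\eta=-\frac53\sigma_0$. There are absolute constants $\alpha,\beta$ such that, whenever $\sigma=\sigma_0$, $n_{\rm out}=0$, and $Y\le m^{1/10}$,*
$$\operatorname{Im}\Phi=o(1),\qquad\arg\rho=o(1),\qquad|\rho|\ge e^{-\tilde O(1)}.$$

*Proof.* In Steps 1–3, we replace $\chi$ by $1$ in (8).

*Step 1: form of the expansion.* Regard $-c(\sum z_j)^2=cm(\sum\zeta_j)^2$ as a sum over triples of indices. Expand each of the $O(m^3)$ summands of $\Phi$ in powers of $\delta$, using
$$\zeta_j=\delta x_j+\delta^2(\alpha x_j^2+\beta+\eta\epsilon_j).$$
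Truncation after $\delta^6$ causes a total error $\tilde O(m^{-1/2})$. The coefficient of $\delta^d$ in a summand is a real polynomial in the $x_j$ and $\epsilon_j$. Its monomials have $x$-degree at most $d$ and of the same parity as $d$.

By inclusion–exclusion over coinciding indices, the truncated sum is therefore a fixed real linear combination of terms
$$\delta^dF_1\cdots F_\ell,\qquad 1\le d\le6,\quad\ell\le3.$$
Each $F_j$ is some $P_a$ or $Q_a$ with $0\le a\le6$, and the sum of the indices $a$ has the parity of $d$. Terms with even $d$ are real, and terms with odd $d$ are imaginary.

*Step 2: terms with $\ell-d/2\le1$.* Every factor is $\tilde O(m)$. For even $d$, replacing each $P_a$ by $m\mu_a$ and each $Q_a$ by $0$ changes the term by $\tilde O(Y)$. The sum of the resulting constants defines $b_m=O(m)$. For odd $d$, some factor has an odd index and is bounded by $Y$, so the term is $\tilde O(m^{-1/2}Y)$.

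*Step 3: the remaining terms.* These have $d=1$, or have $\ell=3$ and $d\in\{2,3\}$. Up to second order in $\zeta$,
$$h_{123}=\begin{cases}-\frac19(\zeta_{12}^2+\zeta_{13}^2+\zeta_{23}^2),&\epsilon_1=\epsilon_2=\epsilon_3,\\[2pt] \frac4{15}(2\zeta_3-\zeta_1-\zeta_2)+\frac1{25}(7\zeta_{12}^2+\zeta_{13}^2+\zeta_{23}^2),&\epsilon_1=\epsilon_2\ne\epsilon_3.\end{cases}$$
The linear part of $S$ is thus exactly
$$S_1(z)=-\tfrac2{15}\,\sigma\delta\sum_j(m\epsilon_j-\sigma)z_j .$$

In the quadratic part of $\sum h_{jlq}$, the coefficient of $\zeta_{jl}^2$ is $\frac m2(\frac7{25}-\frac19)$ for equal signs and $\frac m{25}$ for opposite signs, apart from constants and multiples of $\sigma$. In both cases this equals $m(c+c'\epsilon_j\epsilon_l)$. We also have
$$\sum_{j<l}(c+c'\epsilon_j\epsilon_l)(x_j-x_l)^2=c(mP_2-P_1^2)+c'(\sigma Q_2-Q_1^2).$$
Each term of $S(x)$ contains an even number of factors $Q_a$. Its quadratic and cubic terms with $\ell=3$ therefore have the form
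$$S_2(x)=-cmP_2+c'Q_1^2+m^{-1}\big[\,m\sigma Q_2,\ \sigma^2P_2,\ \sigma P_1Q_1\,\big],$$
$$S_3(x)=\delta\Big(C_3mP_3+C_1P_1P_2+m^{-1}\big[\,P_1^3,\ P_aQ_bQ_{3-a-b}\,\big]\Big).$$
Here, brackets denote fixed real linear combinations, and $C_1,C_3$ are absolute real constants.

Now substitute $z=x+\delta\psi$. The real terms under consideration sum to
$$S_2(x)+S_1(\delta\psi)=-cmP_2+c'Q_1^2+\tfrac2{15}\eta\sigma m+\tilde O(\sigma Y).$$
Together with Step 2, this proves the formula in (a) for $\chi=1$.

For $\sigma=\sigma_0$, the imaginary terms have four sources. Up to $\tilde O(m^{-1/2}Y^2)$, they contribute $m\delta$ times the following expressions.

| Source | Contribution |
|---|---|
| $S_1(x)$ | $-\frac2{15}\sigma_0Q_1$ |
| The part of $S_2(x+\delta\psi)$ linear in $\psi$ | $-2c(\alpha P_3+\beta P_1)-2(c-c')\eta Q_1$ |
| $S_3(x)$ | $C_3P_3+C_1\mu_2P_1$ |
| The first-order part of the sum in (8) | $\alpha P_1$ |

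Since $c-c'=\frac1{25}$, these contributions cancel for
$$\alpha=\frac{C_3}{2c},\qquad\beta=\frac{C_1\mu_2+\alpha}{2c},\qquad\eta=-\tfrac53\sigma_0 .$$
Then $\operatorname{Im}\Phi=\tilde O(m^{-1/2}Y^2)$, which is $o(1)$ in the setting of (b).

*Step 4: the cutoff.* Restoring $\chi$ changes nothing if $n_{\rm out}=0$. In general, it affects $O(m^2n_{\rm out})$ triple summands and $O(mn_{\rm out})$ pair summands. The real terms from pairs, and those with $d\ge4$ from triples, thus change by $\tilde O(n_{\rm out})$. The only other real term involving $\psi$ is $S_1(\delta\psi)$, which changes by $\tilde O(\sigma n_{\rm out})$. Both changes lie within the error in (a).

*Step 5: the factor $\rho$.* The upper bound follows from $|t_j|=e^{\tilde O(1/m)}$. In the setting of (b), Taylor expansion gives
$$\operatorname{Re}\tfrac{p_2}m=1+\tilde O(m^{-1}),\qquad\operatorname{Im}\tfrac{p_2}m=\tilde O(m^{-3/2}Y),\qquad p_1=\sigma_0-\eta+o(1).$$
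Also, $\sum\zeta_j$ has real part $\tilde O(1)$ and imaginary part $o(1)$. We have $e_2\le m$, and if $e_1=1$, then $m$ is odd and $p_1=\frac83+o(1)$. The claims on $\rho$ follow. □

### 5.3 Proof of Theorem 4.2

By Lemma 5.3, it suffices to prove (5). Choose $\alpha,\beta,\eta$ as in Lemma 5.4(b). Let $\mathbb P$ and $\mathbb E$ refer to the probability density
$$Z_\sigma^{-1}\,\Delta_\epsilon(x)^2\exp(-cmP_2+c'Q_1^2)\quad\text{on }\mathbb R^m.\tag{9}$$
By Lemma 5.4(a), a sign vector with sum $\sigma$ contributes $\Xi_\sigma\,\mathbb E[1_{\mathcal B}\Theta]$ to $\int Wg$, where
$$\Xi_\sigma:=(2\pi\sqrt m)^{-m}\,w_\sigma Z_\sigma\,e^{b_m+\frac2{15}\eta\sigma m},\qquad|\Theta|\le e^{\tilde O((1+\sigma)Y)}.$$
Lemma 6.2, equation (7), and $\eta\le0$ give
$$|\Xi_\sigma|\,\mathbb E[1_{\mathcal B}|\Theta|]\le|\Xi_{\sigma_0}|\exp\Big(-\tfrac\lambda{16}m(\sigma^2-\sigma_0^2)+\tilde O\big((1+\sigma)^2\big)\Big).\tag{10}$$

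Let $q_0$ be the number of sign vectors with $|\sum\epsilon_j|=\sigma_0$. Any other value of $|\sum\epsilon_j|$ is taken by at most $2q_0$ sign vectors. By (10), these other sign vectors together contribute at most $q_0|\Xi_{\sigma_0}|e^{-m/5}$ in modulus.

Now let $\sigma=\sigma_0$, and let $\mathcal G:=\{n_{\rm out}=0,\ Y\le m^{1/10}\}$. On $\mathcal G$, Lemma 5.4 gives $\arg\Theta=o(1)$ and $|\Theta|\ge e^{-\tilde O(Y)}$. By Lemma 6.2 and Markov's inequality, with probability at least $\frac12$ we have both $n_{\rm out}=0$ and $Y=\tilde O(1)$. Hence
$$\operatorname{Re}\mathbb E[1_{\mathcal G}\Theta]\ge e^{-\tilde O(1)} .$$
The same lemma gives $\mathbb P(\mathcal B\setminus\mathcal G)\le e^{-m^{1/20}}$ and $\mathbb E[1_{\mathcal B}|\Theta|^2]\le e^{\tilde O(1)}$. By the Cauchy–Schwarz inequality, the contribution of $\mathcal B\setminus\mathcal G$ is negligible. The $q_0$ sign vectors all contribute the same amount, so
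$$\Big|\int Wg\Big|\ge q_0|\Xi_{\sigma_0}|\,e^{-\tilde O(1)} .$$

Finally, apply (10) on the original contour, that is, with $\alpha=\beta=\eta=0$. This changes $\Xi_{\sigma_0}$ only by a factor $e^{O(m)}$. Therefore $\int|W|g\le q_0|\Xi_{\sigma_0}|e^{O(m)}$, and (5) follows. □

## 6 Conclusions

For unconstrained games with a quartic follower cost and a bounded sublevel set, additional leader variables can replace all global convexity assumptions. The local test A.3–A.4 guarantees an optimal affine leader function from $n_F^2/6+O(n_F)$ leader variables onward, and the exact threshold has been found for all sufficiently large even $n_F$. Degree four is the only degree for which the threshold is finite and greater than one.

The result has three limitations. We have not made "sufficiently large" explicit. For large odd $n_F$, our upper and lower bounds differ by about $n_F/3$. Finally, the existence proof is topological and does not supply an efficient method for computing the leader function.

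## Appendix

The two lemmata below collect the standard estimates used in Sect. 5.

**Lemma 6.1.** *(a) If all exponents of a Laurent polynomial $F$ in $m$ variables lie in $[-d,d]$, then $\max_{\mathbb T^m}|F|\le(2d+1)^m\int|F|$.*

*(b) If $F$ is a univariate polynomial of degree at most $d$, where $1\le d\le m^2$, then*
$$\max_{\mathbb T}|F|\le m^{O(d)}\max_{0\le\phi\le m^{-2}}|F(e^{i\phi})|.$$

*Proof.* For (a), each coefficient is bounded by $\int|F|$. For (b), use Lagrange interpolation at $d+1$ equally spaced points of the arc. Their mutual distances are at least $m^{-4}/2$. □

**Lemma 6.2.** *For the density (9), uniformly in $0\le\sigma\le m$ and $s\ge1$,*
$$\log\frac{Z_\sigma}{Z_{\sigma_0}}=\tilde O(\sigma^2),\qquad\mathbb P(n_{\rm out}>0)\le e^{-m},\qquad\mathbb E[1_{\mathcal B}e^{sY}]\le e^{\tilde O(s(s+\sigma))}.$$

*Proof.* Let $X$ be a random Hermitian matrix of size $n\le m$, with density proportional to $e^{-cm\operatorname{tr}X^2}$. We use the following standard facts; see [14, Chaps. 2 and 3].

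1. The unordered eigenvalues have density proportional to $\Delta(x)^2e^{-cm|x|^2}$. The integral of this function is $Z(n)=(2\pi)^{n/2}(2cm)^{-n^2/2}\prod_{j=1}^nj!$.
2. Odd trace moments vanish, and $\mathbb E\operatorname{tr}X^{2b}=(2cm)^{-b}\big(\frac1{b+1}\binom{2b}bn^{b+1}+O(n^{b-1})\big)$ for fixed $b\ge1$.
3. There are constants $c'',s_0>0$ such that $\mathbb P(\|X\|>s)\le e^{-c''ms^2}$ for $s\ge s_0$.
4. For Lipschitz $f$ and $s\ge0$, we have $\mathbb E\exp\big(s|\operatorname{tr}f(X)-\mathbb E\operatorname{tr}f(X)|\big)\le2\exp\big(O(s^2\operatorname{Lip}(f)^2)\big)$.

Without the term $c'Q_1^2$, the density (9) describes the eigenvalues $x^0$ of two independent such matrices, of sizes $m_\pm=(m\pm\sigma)/2$. Since $\Delta_\epsilon$ is invariant under translation along $\epsilon$, the component of $x^0$ in this direction is an independent Gaussian. The term $c'Q_1^2$ only increases its variance, from $1/(2cm)$ to $1/(2(c-c')m)$. Thus $x$ is distributed as $x^0+\xi\epsilon$, where $m\xi$ is an independent centered Gaussian of bounded variance, and
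$$Z_\sigma=(1-c'/c)^{-1/2}Z(m_+)Z(m_-).$$
The second differences of $\log Z(n)$ are $O(L)$, which proves the first claim. The second claim follows from fact 3 and the Gaussian tail of $\xi$.

For the third claim, let $1\le a\le6$, and let $f$ equal $x^a$ on $[-K,K]$, extended continuously by constants. Then $\operatorname{Lip}(f)=\tilde O(1)$. By facts 2 and 3, the sum of $f(x_j^0)$ over either sign class has mean $\frac m2\mu_a+O(1+\sigma)$. Similarly, $n_{\rm out}$ is at most the sum of the $1$-Lipschitz function $\max(0,|x|-K/2+1)$ over all coordinates, and this sum has mean $o(1)$ at $x^0$. Passing from $x^0$ to $x$ changes each of these sums by $\tilde O(m|\xi|)$. Fact 4 and Hölder's inequality now give the bound for $Y$. □

## References

[1] Ho, Y.C., Luh, P., Muralidharan, R.: Information structure, Stackelberg games, and incentive controllability. IEEE Trans. Autom. Control 26(2), 454–460 (1981)

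[2] Olsder, G.: Phenomena in inverse Stackelberg games, part 1: static problems. J. Optim. Theory Appl. 143(3), 589–600 (2009)

[3] Zheng, Y.P., Başar, T.: Existence and derivation of optimal affine incentive schemes for Stackelberg games with partial information: a geometric approach. Int. J. Control 35(6), 997–1011 (1982)

[4] Groot, N., De Schutter, B., Hellendoorn, H.: Optimal affine leader functions in reverse Stackelberg games: existence conditions and characterization. J. Optim. Theory Appl. 168(1), 348–374 (2016)

[5] Worku, S.B., Tsegaw, B.B., Kassa, S.M.: Static multilevel reverse Stackelberg games: existence and computations of best strategies. arXiv:2212.04101 (2022)

[6] Birch, B.J.: Homogeneous forms of odd degree in a large number of variables. Mathematika 4, 102–105 (1957)

[7] Debarre, O., Manivel, L.: Sur les intersections complètes réelles. C. R. Acad. Sci. Paris Sér. I 331, 887–892 (2000)

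[8] Aron, R.M., Hájek, P.: Zero sets of polynomials in several variables. Arch. Math. 86, 561–568 (2006)

[9] Dol'nikov, V.L., Karasev, R.N.: Dvoretzky type theorems for multivariate polynomials and sections of convex bodies. Geom. Funct. Anal. 21, 301–318 (2011)

[10] Debarre, O., Manivel, L.: Sur la variété des espaces linéaires contenus dans une intersection complète. Math. Ann. 312, 549–574 (1998)

[11] Finashin, S., Kharlamov, V.: Abundance of 3-planes on real projective hypersurfaces. Arnold Math. J. 1, 171–199 (2015)

[12] Cohn, H., Kumar, A.: Universally optimal distribution of points on spheres. J. Amer. Math. Soc. 20, 99–148 (2007)

[13] Johansson, K.: On fluctuations of eigenvalues of random Hermitian matrices. Duke Math. J. 91, 151–204 (1998)

[14] Anderson, G.W., Guionnet, A., Zeitouni, O.: An Introduction to Random Matrices. Cambridge University Press, Cambridge, UK (2010)
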